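\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,dsfont}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cA}{\mathcal A}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathds 1}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Joint}{\textsc{Joint}}
\newcommand{\Climb}{\textsc{Climb}}
\newcommand{\Escape}{\textsc{Escape}}

\begin{document}

\title{Lattice Escape Attack: Optimal attacks for randomized mixtures at the price of the maximal ones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Optimal attacks for randomized mixtures}
\institute{}
\maketitle

\begin{abstract}
The robustness of a finite mixture of classifiers is the accuracy it keeps under an optimal attack. Such an attack is NP-hard to find, and the lattice climber attack settles for a \emph{maximal} one. We determine the cost of passing from maximality to optimality. Suppose that the adversarial lattice of a mixture of $m$ arbitrary classifiers has $L$ maximal elements. Our \emph{lattice escape attack} finds an optimal attack, with high probability and without knowing $L$, after $\tilde O(Lm)$ attempts to fool a subset of the classifiers. Up to logarithms this is one climb per maximal element, and $\Omega(Lm)$ attempts are necessary. Both random restarts and enumeration of the maximal elements can need exponentially many attempts in $L$. For linear classifiers we obtain optimal attacks and optimal mixture weights in randomized time polynomial in $L$ and the input size. The main theorem holds for maximum-weight sets in any independence system.
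\end{abstract}

\section{Introduction}

A robustness evaluation is only as reliable as the attack behind it, and many defenses have collapsed once a better attack was found \cite{athalye,tramer}. Finite mixtures of classifiers \cite{pinot,meunier}, which answer each query with a randomly drawn member, are an example. Dbouk and Shanbhag \cite{dbouk22} showed that gradient attacks on the expected loss overestimate their robustness, and proposed the stronger attack ARC. Gnecco Heredia, Negrevergne and Chevaleyre \cite{lca} lowered the estimates again with the lattice climber attack (LCA). Only an optimal attack can end such a sequence of corrections.

The work \cite{lca} also gives a language for the problem. The sets of members that can be fooled together form the \emph{adversarial lattice}, and an optimal attack corresponds to its heaviest maximal element. Finding that element is NP-hard even for linear classifiers \cite{perdomo,meunier,lca}. LCA reaches \emph{some} maximal element, using $m$ times a subroutine that attacks a given subset of the $m$ members. The known exact methods examine all $K^m$ label vectors for $K$ classes \cite{perdomo}, try all $m!$ orders in LCA \cite{lca}, or call general-purpose solvers \cite{gross}.

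The hardness results leave the source of the difficulty unexplained. A lattice may have exponentially many maximal elements. But if it has few, can the best one still be hidden from an attacker who knows how to climb? If it can, even a mixture with a very simple lattice could appear more robust than it is.

When all conflicts between members are pairwise, the answer is no. The maximal elements are then the maximal independent sets of a graph, and these can be listed in time polynomial in their number \cite{tsukiyama}. For general independence systems, Lawler, Lenstra and Rinnooy Kan \cite{llrk} proved that such a listing is impossible unless $\mathrm P=\mathrm{NP}$. A recent theorem of Defrain, Jazeron and Makino \cite{djm} implies the same for linear classifiers.

In this work we show that the best maximal element can always be found without listing the others. Write $L$ for the number of maximal elements. We make three contributions. First, in Section~\ref{sec:limits}, we prove that restarting LCA in random orders gives an approximation scheme, but that it may need $2^{\Omega(L)}$ restarts to reach the optimum. We also prove that any optimal attack needs $\Omega(Lm)$ calls to the subroutine. Second, in Section~\ref{sec:lea}, we give an attack that is optimal with high probability and makes $\tilde O(Lm)$ calls. This is our main result. To our knowledge, no bound polynomial in $L$ and $m$ was known, for mixtures or for general independence systems. Finally, in Section~\ref{sec:cons}, we derive exact algorithms for attacking binary and multiclass linear mixtures and for choosing their weights, and a guarantee for heuristic subroutines such as projected gradient descent (PGD).

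\section{Preliminaries}

\subsubsection{Notations.}
We write $[m]=\{1,\dots,m\}$ and $Q+i=Q\cup\{i\}$. For weights $q_1,\dots,q_m$ we let $q(Q)=\sum_{i\in Q}q_i$. The probability simplex is $\Delta^m$. The symbol $\tilde O$ hides factors polylogarithmic in $L$, $m$ and the inverse of the failure probability.

\subsubsection{Problem setting.}
A mixture consists of classifiers $h_1,\dots,h_m:\mathbb R^d\to[K]$ and weights $q\in\Delta^m$. We discard members of weight zero. Fix a labeled point $(x,y)$ and the closed $\ell_p$ ball $B=B_p(x,\epsilon)$, with $\epsilon>0$. The error of the mixture at $x'\in B$ is $q(\{i:h_i(x')\ne y\})$. Let $\OPT$ be the largest error over $B$. An attack $x'$ is \emph{optimal} if its error is $\OPT$, and $1-\OPT$ is the robust accuracy at $(x,y)$.

\subsubsection{The adversarial lattice.}
A set $Q\subseteq[m]$ is \emph{vulnerable} if some $x'\in B$, called a \emph{witness}, fools every $h_i$ with $i\in Q$. The family $\cS$ of vulnerable sets contains $\emptyset$ and is closed under taking subsets, so it is an \emph{independence system}. It is the downward closure of the adversarial lattice of \cite{lca} and has the same maximal elements. Throughout, $L$ is their number. We have
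\[
\OPT=\max_{S\in\cS}q(S).
\]

\subsubsection{Joint attacks and climbs.}
The subroutine $\Joint(Q)$ returns a witness if $Q\in\cS$, and fails otherwise. We take it to be exact until Section~\ref{sec:inexact}. The procedure $\Climb(Q)$ starts from a vulnerable \emph{pool} $Q$ and a witness for it. It scans the remaining members in some order, and adds a member whenever $\Joint$ succeeds on the enlarged pool. After at most $m$ calls it returns a maximal element containing $Q$, with a witness. LCA with an exact subroutine is $\Climb(\emptyset)$.

\section{Limits of existing strategies}\label{sec:limits}

We begin with the two ways of improving on a single climb that appear in \cite{lca}: restarts and enumeration.

\subsection{Random restarts}

In the experiments of \cite{lca}, ten random orders bring LCA within about one percent of the best order. The first part of the next result gives a worst-case guarantee of this kind. The second part shows that restarts do not lead to optimality. In a \emph{weighted random order}, each next member is drawn among the remaining ones with probability proportional to its weight.

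\begin{proposition}[Restarts of LCA]\label{prop:restarts}
\begin{enumerate}
\item[(a)] For every mixture and every $\gamma>0$, LCA in a weighted random order leaves accuracy at most $(1+\gamma)(1-\OPT)$ with probability at least $\frac12(2L)^{-1/\gamma}$.
\item[(b)] For every $k\ge1$ there is a uniform mixture of $3k$ binary linear classifiers, with $p=\infty$ and $L=k+1$, on which LCA in a random order is optimal with probability $(2/3)^k$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:restarts}.

\subsection{Enumeration of the maximal elements}\label{sec:enum}

Algorithms such as \texttt{AllMSS} \cite{gms} list all maximal elements. Two known obstacles rule out this approach.

The first concerns the number of calls. To certify that its list is complete, an algorithm must test every minimal non-vulnerable set \cite{mannila}. If the maximal elements are the complements of $L$ disjoint pairs, there are $2^L$ such sets.

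The second remains when the classifiers are linear and their coefficients are known. Unless $\mathrm P=\mathrm{NP}$, the maximal satisfiable subsets of a set of Horn clauses cannot be listed in time polynomial in the input and the output \cite{djm}. Encode a clause $u_1\wedge\dots\wedge u_k\to v$ by the halfspace $z_v\le z_{u_1}+\dots+z_{u_k}$, with $1$ in place of $z_v$ if the clause has no head. A model of some clauses gives a point in their halfspaces, namely the indicator vector of the false variables. Conversely, such a point $z$ gives the model in which $v$ is true when $z_v\le0$. Hence the theorem of \cite{djm} applies to adversarial lattices of binary linear classifiers.

\subsection{The best possible cost of optimality}

We therefore ask for less than enumeration.

\begin{definition}[Lattice-efficient optimality]
An attack algorithm is \emph{lattice-efficient} if, for every mixture and every point, with probability at least $1/2$ it returns an optimal attack after a number of calls to $\Joint$ that is polynomial in $L$ and $m$.
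\end{definition}

Climbing once to each maximal element would cost about $Lm$ calls. No algorithm can do much better (proof in Appendix~\ref{app:lower}).

\begin{theorem}[Lower bound]\label{thm:lower}
Let $4\le L\le2^{m/3}$. Consider a randomized algorithm that knows the weights and accesses the classifiers only through $\Joint$. Suppose that on every mixture of $m$ classifiers with at most $L$ maximal elements, with probability at least $1/2$, it returns an optimal attack within $t$ calls. Then $t\ge Lm/48-1$.
\end{theorem}

\section{Lattice Escape attack}\label{sec:lea}

The lattice escape attack (LEA) maintains a population of \emph{climbers}. A climber is a pair $(Q,b)$, where $Q$ is a vulnerable pool, stored with a witness, and $b\in(0,\infty]$ is its \emph{ceiling}. As in branch and bound, a climber is abandoned when its ceiling falls below the best error found so far. The ceiling, however, is a random number and need not be a valid upper bound. The analysis rests on the following notion.

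\begin{definition}[Serving]
A climber $(Q,b)$ \emph{serves} a set $T\in\cS$ if $Q\subseteq T$ and $b\ge q(T)$.
\end{definition}

We draw the ceilings so that, for every $T$, a climber serving $T$ has on average at most one descendant serving $T$. This bounds the work spent inside each maximal element. If $T$ is heavier than all sets found so far, the average is exactly one. This keeps some climber below the optimum until the optimum is found.

The design borrows several ideas. Counting prefixes of random orders is Lubell's argument \cite{lubell}. Keeping a good solution alive through a branching population is the principle behind the algorithms of Aldous and Vazirani \cite{av}, Karger and Stein \cite{ks}, and Fox, Panigrahi and Zhang \cite{fpz}. The ceilings resemble the keys of priority sampling \cite{dlt}, and the schedule in Section~\ref{sec:full} is the logarithmic method of Bentley and Saxe \cite{bs}.

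\subsection{Escaping from known sets}

Let $\cK$ be a list of distinct vulnerable sets. A set is \emph{covered} if it is contained in a member of $\cK$, and its \emph{owner} is then the first such member. Algorithm~\ref{alg:escape} replaces a climber whose pool is covered by climbers whose pools are not. It walks upward at random inside each known set that contains the pool, and looks for ways out along the walk. Every occurrence of $U$ denotes a fresh uniform variable on $(0,1)$.

\begin{algorithm}[ht]
\caption{$\Escape((Q,b),\cK)$}\label{alg:escape}
\begin{algorithmic}[1]
\If{$Q$ is not covered} output $(Q,b)$ and stop \EndIf
\For{each $M\in\cK$ with $Q\subseteq M$} \Comment{the \emph{walk} in $M$}
  \State $Q_0=Q$, $b_0=b$, $t=|M\setminus Q|$
  \For{$s=0,\dots,t-1$}
    \State draw $j\in M\setminus Q_s$ with probability $q_j/q(M\setminus Q_s)$
    \State $Q_{s+1}=Q_s+j$, \quad $b_{s+1}=\min\{b_s,\ q(Q_s)+q(M\setminus Q_s)/U\}$
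  \EndFor
  \For{each $i\notin M$}
    \State find by binary search the last $s_i\le t$ with $Q_{s_i}+i\in\cS$ ($s_i=-1$ if none) \label{line:search}
    \For{$s=0,\dots,s_i$}
      \If{$M$ owns $Q_s$ and $Q_s+i$ is not covered}
        \State output $\bigl(Q_s+i,\ \min\{b_s,\ q(Q_s)+q_i/U\}\bigr)$
      \EndIf
    \EndFor
  \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

Only line~\ref{line:search} uses $\Joint$, so a walk costs at most $m\lceil\log_2(m+1)\rceil$ calls. The witness found at $s_i$ is also a witness for every $s\le s_i$. Pools only grow and ceilings only fall, so an output can serve $T$ only if the input does. The key lemma controls how many outputs serve $T$ (proof in Appendix~\ref{app:escape}).

\begin{lemma}[One escape]\label{lem:escape}
Suppose that $(Q,b)$ serves $T\in\cS$. Let $X$ be the number of outputs of $\Escape((Q,b),\cK)$ that serve $T$, and let $r\ge4$.
\begin{enumerate}
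\item[(i)] We always have $\E\,(1+\frac1r)^X\le1+\frac1{r-3}$.
\item[(ii)] If $q(M)<q(T)$ for all $M\in\cK$, then $\E\,(1-\frac1r)^X\le1-\frac1{r+3}$.
\end{enumerate}
\end{lemma}

Neither bound depends on the size of $\cK$, on $m$, or on the weights.

\subsection{The full attack}\label{sec:full}

LEA discovers maximal elements $M_1,M_2,\dots$ one at a time. In round $n$ it builds a population $\cP_n$ that has escaped from $M_1,\dots,M_n$. A climb from any of its pools then gives a new maximal element.

Building $\cP_n$ from scratch in each round would cost on the order of $L^2$ walks in total. Building it from $\cP_{n-1}$ would let random fluctuations accumulate over many generations. We use an intermediate schedule. Let $n^-$ be $n$ minus the largest power of two that divides $n$. We obtain $\cP_n$ from the stored population $\cP_{n^-}$ by escaping from $M_{n^-+1},\dots,M_n$ in a single step. Then $\cP_n$ is at most $1+\log_2n$ generations old, and each $M_j$ is used in only logarithmically many rounds. Populations are multisets.

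\begin{algorithm}[ht]
\caption{LEA with failure probability $\delta$}\label{alg:lea}
\begin{algorithmic}[1]
\State $\ell=\lceil\ln(8/\delta)\rceil$, \quad $M_1=\Climb(\emptyset)$
\For{$n=1,2,\dots$}
  \State $W_n=\max_{j\le n}q(M_j)$, \quad $\cK_n=(M_{n^-+1},\dots,M_n)$
  \If{$n=2^k$ for an integer $k\ge0$}
    \State let $\cA_n$ consist of $R_k=(3k+7)(k+\ell)$ copies of $(\emptyset,\infty)$
  \Else
    \State $\cA_n=\cP_{n^-}$
  \EndIf
  \State run $\Escape((Q,b),\cK_n)$ for each $(Q,b)\in\cA_n$ with $b\ge W_n$
  \State let $\cP_n$ collect all the outputs
  \If{$\cP_n$ is empty} \textbf{return} the witness of the heaviest $M_j$ \EndIf
  \State $M_{n+1}=\Climb(Q)$ for an arbitrary $(Q,b)\in\cP_n$
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Optimality of LEA.}
Let $X_n(T)$ be the number of climbers in $\cP_n$ that serve $T$. Iterating Lemma~\ref{lem:escape} shows that this number is never large, and that it stays positive as long as $T$ is heavier than everything found (proof in Appendix~\ref{app:population}).

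\begin{lemma}[Populations]\label{lem:population}
Fix $T\in\cS$ and $n\ge1$, and let $k=\lfloor\log_2n\rfloor$.
\begin{enumerate}
\item[(i)] For $\lambda\ge0$, the probability that round $n$ takes place and that
\[
X_n(T)\ge(6k+8)(2k+2\ell+\lambda)
\]
is at most $e^{-\lambda}$.
\item[(ii)] The probability that round $n$ takes place, $W_n<q(T)$ and $X_n(T)=0$ is at most $e^{-k-\ell}$.
\end{enumerate}
\end{lemma}

Lemma~\ref{lem:population} yields our main result (full proof in Appendix~\ref{app:main}).

\begin{theorem}[LEA is optimal and lattice-efficient]\label{thm:main}
Let $\cS$ be an independence system on $[m]$ with $L$ maximal elements, let the weights be arbitrary positive numbers, and let $0<\delta<1$. With probability at least $1-\delta$, Algorithm~\ref{alg:lea} finds a set of maximum weight in $\cS$ and stops after
\[
O\bigl(L\,m\,\log(2m)\,\log^2(2L)\,\log(2L/\delta)\bigr)
\]
calls to $\Joint$. On the same event, the number of its other operations is polynomial in $L$, $m$ and $\log(1/\delta)$. In particular, LEA finds an optimal attack on any finite mixture with $\tilde O(Lm)$ calls.
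\end{theorem}

By Theorem~\ref{thm:lower}, the bound is tight up to the logarithmic factors. The algorithm knows neither $L$ nor $\OPT$, and it decides by itself when to stop. Its output is therefore also an upper bound, valid with confidence $1-\delta$, on the error that any other attack can achieve.

\section{Consequences}\label{sec:cons}

\subsection{Binary and multiclass linear classifiers}

Suppose that each $h_i$ predicts the class with the largest of $K$ affine scores, with ties broken in a fixed order. We apply Theorem~\ref{thm:main} to a \emph{labeled lattice}. Its ground set consists of the pairs $(i,c)$ with $c\ne y$, and the pair $(i,c)$ has weight $q_i$. A set of pairs is vulnerable if some $x'\in B$ satisfies $h_i(x')=c$ for all of them. For $K=2$ this is the adversarial lattice itself.

\begin{corollary}[Exact evaluation and exact weights]\label{cor:linear}
Let $p\in\{1,2,\infty\}$, and let the classifiers be linear and all data rational. With probability at least $1-\delta$, the following can be computed exactly in time polynomial in the input length, $\log(1/\delta)$ and $L$.
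\begin{enumerate}
\item[(a)] An optimal attack at $(x,y)$. Here $L$ counts the maximal elements of the labeled lattice.
\item[(b)] Weights $q\in\Delta^m$ that minimize the average of $\OPT$ over a given sample. Here $L$ is the largest such count over the sample points.
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:linear}. Together with Section~\ref{sec:enum}, part (a) separates two problems on binary linear mixtures. The best maximal attack can be found in randomized time polynomial in the number of maximal attacks, whereas listing them in such time is NP-hard. Part (b) solves the weight selection problem of Dbouk and Shanbhag \cite{dbouk23}, whose algorithm assumes access to an optimal attack. It uses the fact that the lattice does not depend on the weights.

For general $K$, the labels cannot be dropped from the count unless $\mathrm{NP}=\mathrm{RP}$. Take $x=0$ and $p=\infty$. For each clause of a 3-CNF formula, build a classifier that gives score $0$ to the true class and has one further class of score $\pm x'_j-\epsilon/2$ for each literal. All members can be fooled together exactly when the formula is satisfiable, and the unlabeled lattice then has a single maximal element.

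\subsection{Differentiable classifiers and inexact subroutines}\label{sec:inexact}

For neural networks, $\Joint$ is replaced by a heuristic such as PGD. Its successes can be checked, but it may fail on a vulnerable set. We allow it to be randomized and to depend on earlier calls, and we call it \emph{reliable on $S$} if it never fails on a subset of $S$.

LEA runs unchanged. The binary search in line~\ref{line:search} of Algorithm~\ref{alg:escape} ends at an index $s_i$ such that the call at $s_i$ succeeded, or $s_i=-1$, and the call at $s_i+1$ failed, or $s_i=t$. The sets $M_j$ are vulnerable, though perhaps not maximal.

\begin{theorem}[Inexact subroutines]\label{thm:inexact}
Suppose that the subroutine is reliable on a set $S$, unknown to the attacker. With probability at least $1-\delta$, LEA returns an attack with error at least $q(S)$ and makes
\[
O\bigl(N\,m\,\log(2m)\,\log^2(2N)\,(m+\log(1/\delta))\bigr)
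\]
calls, where $N$ is the number of climbs it performs. No climb ends inside a set reached by an earlier climb.
\end{theorem}

The proof is in Appendix~\ref{app:inexact}. Nothing is assumed about the failures of the subroutine on sets that are not contained in $S$.

\section{Conclusions and future work}

For a mixture of $m$ classifiers with $L$ maximal attacks, the worst-case cost of an optimal attack is $Lm$ joint attacks, up to logarithmic factors. A mixture can therefore hide its true adversarial error from an efficient attacker in only two ways. Either some prescribed subset of its members is hard to attack, or its lattice has superpolynomially many maximal elements. The second case does occur, as the known hardness results require.

Our results are theoretical, and we have not measured $L$ for trained ensembles. Doing so would show for which ensemble sizes exact evaluation is practical. We also do not know whether a deterministic algorithm can run in time polynomial in $L$ and $m$.

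\newpage
\appendix
\noindent\textbf{\Large Supplementary Material}

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:restarts}}\label{app:restarts}

\begin{proof}
(a) As in monotone local search \cite{fgls}, we wait for a random sample that lies inside the optimum. Let $S$ be an optimal set and $\rho=1-q(S)$. If $\rho=0$, then $[m]$ is the only maximal element and LCA finds it. Suppose that $\rho>0$. Generate the order by independent exponential clocks of rates $q_i$, and put $\tau=\ln(2L)/(\gamma\rho)$.

With probability $e^{-\rho\tau}=(2L)^{-1/\gamma}$, no clock outside $S$ rings before time $\tau$. LCA then accepts every member whose clock rings before $\tau$.

Call a maximal element $M$ bad if $1-q(M)>(1+\gamma)\rho$. In that case $q(S\setminus M)\ge q(S)-q(M)>\gamma\rho$. So the probability that no clock in $S\setminus M$ rings before $\tau$ is at most $1/(2L)$. With probability at least $1/2$, every bad $M$ therefore misses some member of $S$ that rings before $\tau$.

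The two events depend on disjoint sets of clocks, so they are independent. When both hold, the output of LCA is not bad.

(b) Take the graph on the vertices $a_j,a'_j,c_j$, $j\in[k]$, in which the $c_j$ form a clique and each $c_j$ is also adjacent to $a_j$ and $a'_j$. Use one coordinate per edge, with $x=0$ and $\epsilon=1$. Give the two endpoints $i$ of each edge $e$ opposite signs $\sigma_{i,e}\in\{-1,1\}$. Let $h_i$ err at $x'$ exactly when
\[
\sum_{e\ni i}\sigma_{i,e}\,x'_e>\deg(i)-1 .
\]
Inside $B$, this forces every term to be positive, so adjacent members cannot be fooled together. An independent set is fooled by taking $x'_e=\sigma_{i,e}$ for each of its vertices $i$ and each $e\ni i$.

The maximal elements are thus the set $A$ of all $a_j$ and $a'_j$, of size $2k$, and the $k$ sets $(A\setminus\{a_j,a'_j\})+c_j$, of size $2k-1$. If every $c_j$ comes after $a_j$ or after $a'_j$, then LCA accepts no $c_j$ and returns $A$. If some $c_j$ precedes both, then LCA accepts it or has already accepted another vertex of the clique. The relative orders of the $k$ triples are independent, so LCA returns $A$ with probability $(2/3)^k$. \qed
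\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
Let $k\ge1$ be the largest integer with $2\binom{2k}{k}\le L$. Since $\binom{2k+2}{k+1}<4\binom{2k}k$, we have $\binom{2k}k>L/8$. Since $\binom{2k}k\ge2^k$, we have $k\le m/3$. Split $[m]$ into a set $C$ of size $2k$ and a set $D$ of size at least $m/3$. Up to normalization, give weight $|D|$ to each member of $C$ and weight $1$ to each member of $D$.

Let $\cS_0$ consist of all subsets of the sets
\[
A\quad(A\subseteq C,\ |A|=k)\qquad\text{and}\qquad A'\cup D\quad(A'\subseteq C,\ |A'|=k-1).
\]
Each of these has weight $k|D|$. A \emph{needle} is a set $Z=A+i$ with $A\subseteq C$, $|A|=k$ and $i\in D$. There are more than $Lm/24$ needles. Every proper subset of a needle lies in $\cS_0$. Hence $\cS_Z=\cS_0\cup\{Z\}$ is an independence system. It has at most $\binom{2k}k+\binom{2k}{k-1}\le L$ maximal elements, and $Z$ is its unique heaviest set.

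To realize these systems, fix distinct points $x_Q\in B$ for all $Q\subseteq[m]$. Let $h_i$ err exactly at the points $x_Q$ such that $Q$ belongs to the system and $i\in Q$. Let $\Joint(Q)$ return $x_Q$ when it succeeds.

Fix the random choices of the algorithm and run it on $\cS_0$ for at most $t$ calls. Its run on $\cS_Z$ is identical unless $Z$ is one of the queried sets. The output of this run, if there is one, equals $x_Z$ for at most one needle. So the algorithm succeeds within $t$ calls on at most $t+1$ needles. Averaging over its random choices gives $t+1\ge\frac12\cdot Lm/24$. \qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:escape}}\label{app:escape}

\begin{proof}
If $Q$ is not covered, then $X=1$ and both claims hold. Assume that $Q$ is covered. Write $X=\sum_MX_M$, where $X_M$ counts the outputs of the walk in $M$ that serve $T$, and let $\mu_M=\E X_M$. The variables $X_M$ are independent.

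\medskip\noindent\emph{Step 1: a tree.}
A \emph{node} is a sequence $v=(i_1,\dots,i_s)$ of distinct elements of $T\setminus Q$, possibly empty. Put $Q_v=Q\cup\{i_1,\dots,i_s\}$. For $i\in T\setminus Q_v$, write $vi$ for the extended sequence and set
\[
p(v,i)=\frac{q_i}{q(T\setminus Q_v)} .
\]
Define $\pi$ by $\pi(\text{empty sequence})=1$ and $\pi(vi)=\pi(v)\,p(v,i)$. Then $\pi(v)$ is the probability that a weighted random order of $T\setminus Q$ begins with $v$.

Call $vi$ an \emph{exit} if $Q_v$ is covered and $Q_{vi}$ is not. Subsets of covered sets are covered, so at most one prefix of any order of $T\setminus Q$ is an exit. Under the hypothesis of (ii), $T$ is not covered, so exactly one prefix is an exit. Hence
\begin{equation}\label{eq:exits}
\sum_{e\text{ exit}}\pi(e)\le1,\qquad\text{with equality in case (ii).}
\end{equation}

\medskip\noindent\emph{Step 2: the means.}
Say that the walk in $M$ \emph{visits} a node $v$ of length $s$ if its first $s$ draws are $v$ and $b_s\ge q(T)$. It visits the empty sequence, because $(Q,b)$ serves $T$. Given that it visits $v$, it visits $vj$, for $j\in(M\cap T)\setminus Q_v$, with probability
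\begin{equation}\label{eq:step}
\frac{q_j}{q(M\setminus Q_v)}\cdot\min\Bigl\{1,\frac{q(M\setminus Q_v)}{q(T\setminus Q_v)}\Bigr\}\le p(v,j).
\end{equation}
Since $Q_v\subseteq M\cap T$, equality holds when $q(M)\le q(T)$.

An output that serves $T$ must be produced at a visited node $v$, using an index $i$ such that $vi$ is an exit and $M$ owns $Q_v$. We then say that the exit $vi$ is \emph{taken}. Conversely, let $vi$ be an exit and let $M$ be the owner of $Q_v$. Then $Q\subseteq M$, so there is a walk in $M$. Moreover $i\notin M$, and $Q_v+i\subseteq T$ is vulnerable. Given that this walk visits $v$, it takes $vi$ exactly when the corresponding fresh variable satisfies $q(Q_v)+q_i/U\ge q(T)$. This has probability $p(v,i)$, independently of all other draws.

So an exit $e$ can be taken by only one walk. It is taken with probability at most $\pi(e)$, and exactly $\pi(e)$ in case (ii). By \eqref{eq:exits},
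\begin{equation}\label{eq:means}
\sum_M\mu_M\le1,\qquad\text{with equality in case (ii).}
\end{equation}

\medskip\noindent\emph{Step 3: one walk takes few exits.}
Fix $M$ and $0\le u\le1/2$. Conditionally on the walk visiting $v$, let $Y_v$ be the number of exits it takes at $v$ or later. We claim that
\begin{equation}\label{eq:Y}
\E Y_v\le1\qquad\text{and}\qquad\E(1+u)^{Y_v}\le1+2u .
\end{equation}
Let $a$ be the expected number of exits taken at $v$, and let $c$ be the probability of visiting a child of $v$. Exits use elements of $T\setminus M$, whereas visited children use elements of $T\cap M$. The numbers $p(v,\cdot)$ sum to at most one, so \eqref{eq:step} gives $a+c\le1$.

We argue by backward induction on the length of $v$. The exits at $v$ are taken independently of each other and of the rest of the walk. Hence $\E Y_v\le a+c\le1$, and
\[
\E(1+u)^{Y_v}\le e^{au}(1+2cu)\le e^{au}\bigl(1+2(1-a)u\bigr).
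\]
The last expression equals $1+2u$ at $a=0$. Its derivative in $a$ is $ue^{au}(2(1-a)u-1)$, which is at most zero on $[0,1]$. This proves \eqref{eq:Y}.

\medskip\noindent\emph{Step 4: conclusion.}
Order the exits taken by the walk in $M$ by their length, and then by their last index. Let $N_e$ be the number taken after $e$. For $z>0$, the formula for a geometric sum gives
\[
z^{X_M}=1+(z-1)\sum_e\ind\{\text{the walk takes }e\}\,z^{N_e}.
\]
Conditioning on the walk taking $e=vi$ affects only the draws that lead to $v$ and the single variable attached to $e$. Under this conditioning, $N_e$ is therefore stochastically dominated by $Y_v$. Apply \eqref{eq:Y} with $z=1+u$, and then with $z=1-u$, using $(1-u)^{N_e}\ge1-uN_e$. This gives
\[
\E(1+u)^{X_M}\le1+\mu_M\,u(1+2u),\qquad\E(1-u)^{X_M}\le1-\mu_M\,u(1-u).
\]
Multiply over $M$, use \eqref{eq:means}, and set $u=1/r$. For $r\ge4$ we have $u(1+2u)\le\frac1{r-2}$ and $u(1-u)\ge\frac1{r+2}$. Therefore
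\[
\E\Bigl(1+\frac1r\Bigr)^X\le e^{1/(r-2)}\le1+\frac1{r-3},
\]
and in case (ii)
\[
\E\Bigl(1-\frac1r\Bigr)^X\le e^{-1/(r+2)}\le1-\frac1{r+3}.
\]
Both final steps use $e^w\le1/(1-w)$ for $w<1$. \qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:population}}\label{app:population}

\begin{proof}
Repeating the map $n\mapsto n^-$ gives a chain
\[
n=n_D>\dots>n_1=2^k>n_0=0,\qquad D\le k+1 .
\]
Write $Z_j=X_{n_j}(T)$ for $j\ge1$, and $Z_0=R_k$. Then $Z_{j-1}$ is the number of climbers in $\cA_{n_j}$ that serve $T$.

(i) Let $E_j$ be the event that round $n_j$ takes place, and let $E_0$ be the sure event. Then $E_j\subseteq E_{j-1}$. Condition on the history up to the calls to $\Escape$ in round $n_j$. This fixes $E_j$, $\cA_{n_j}$, $\cK_{n_j}$ and $W_{n_j}$, while the calls use fresh independent draws. Only the $Z_{j-1}$ climbers that serve $T$ can contribute to $Z_j$, and abandoning some of them can only decrease $Z_j$. For $r\ge4$, Lemma~\ref{lem:escape}(i) thus gives
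\[
\E\Bigl[\ind_{E_j}\Bigl(1+\frac1r\Bigr)^{Z_j}\Bigr]\le\E\Bigl[\ind_{E_{j-1}}\Bigl(1+\frac1{r-3}\Bigr)^{Z_{j-1}}\Bigr].
\]
Start at $j=D$ with $r=6k+7$. After $D$ steps the parameter is still at least $3k+4$, so
\[
\E\Bigl[\ind_{E_D}\Bigl(1+\frac1{6k+7}\Bigr)^{Z_D}\Bigr]\le e^{R_k/(3k+4)}\le e^{2k+2\ell}.
\]
Since $\ln(1+\frac1{6k+7})\ge\frac1{6k+8}$, Markov's inequality proves (i).

(ii) Let $F_j$ be the event that round $n_j$ takes place and $W_{n_j}<q(T)$, and let $F_0$ be the sure event. Again $F_j\subseteq F_{j-1}$, and $F_j$ is fixed by the same history. On $F_j$, no climber serving $T$ is abandoned in round $n_j$, and every member of $\cK_{n_j}$ is lighter than $T$. Lemma~\ref{lem:escape}(ii) gives
\[
\E\Bigl[\ind_{F_j}\Bigl(1-\frac1r\Bigr)^{Z_j}\Bigr]\le\E\Bigl[\ind_{F_{j-1}}\Bigl(1-\frac1{r+3}\Bigr)^{Z_{j-1}}\Bigr].
\]
Start at $j=D$ with $r=4$. After $D$ steps the parameter is at most $3k+7$, so
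\[
\Pr(F_D\text{ and }Z_D=0)\le\Bigl(1-\frac1{3k+7}\Bigr)^{R_k}\le e^{-k-\ell}.
\]
This proves (ii). \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
\emph{Termination.}
We show by induction that no pool in $\cP_n$ is contained in any of $M_1,\dots,M_n$. By construction, an output of $\Escape$ lies in none of $M_{n^-+1},\dots,M_n$. If $n^->0$, it also contains a pool of $\cP_{n^-}$, so it lies in none of $M_1,\dots,M_{n^-}$. Hence $M_{n+1}$ differs from all earlier $M_j$, and there are at most $L$ rounds.

\medskip\noindent\emph{Optimality.}
Fix a set $S\in\cS$ of maximum weight. If the algorithm stops in round $n$ with a lighter set, then $W_n<q(S)$ and $X_n(S)=0$. By Lemma~\ref{lem:population}(ii), the probability that this happens in some round is at most
\[
\sum_{k\ge0}2^ke^{-k-\ell}\le4e^{-\ell}\le\delta/2 .
\]

\medskip\noindent\emph{Cost.}
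Put $\kappa=\lfloor\log_2L\rfloor$, $\lambda=\ln(2L^2/\delta)$ and
\[
\Lambda=(6\kappa+8)(2\kappa+2\ell+\lambda)=O\bigl(\log(2L)\log(2L/\delta)\bigr).
\]
Apply Lemma~\ref{lem:population}(i) to all $n\le L$ and all $L$ maximal elements. With probability at least $1-\delta/2$, no maximal element is served by more than $\Lambda$ climbers of any one population $\cP_n$. Since $R_k\le\Lambda$ for $k\le\kappa$, the same holds for every $\cA_n$.

In round $n$, a climber $(Q,b)\in\cA_n$ starts a walk in $M\in\cK_n$ only if $Q\subseteq M$ and $b\ge W_n\ge q(M)$. Such a climber serves $M$. Round $n$ therefore contains at most $\Lambda(n-n^-)$ walks. For each $j\le\kappa$, at most $L/2^j$ integers $n\le L$ satisfy $n-n^-=2^j$. The total number of walks is thus at most $\Lambda L(\kappa+1)$. Adding the climbs, the number of calls is at most
\[
Lm+\Lambda L(\kappa+1)\,m\lceil\log_2(m+1)\rceil,
\]
which is the claimed bound.

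Each walk creates at most $m^2$ climbers, and each created climber appears at most once in any population. All populations, and hence the number of remaining operations, are polynomial in $L$, $m$ and $\log(1/\delta)$. \qed
\end{proof}

\subsection{Proof of Corollary~\ref{cor:linear}}\label{app:linear}

\begin{proof}
(a) A vulnerable set of pairs contains at most one pair for each member, so its weight is at most the error of its witness. Conversely, the wrong predictions at any $x'\in B$ form a vulnerable set whose weight is the error at $x'$. The maximum weight is therefore $\OPT$, and a witness of a heaviest set is an optimal attack.

Next we implement $\Joint$. The conditions $h_i(x')=c$ define a convex set $C$ by strict and non-strict linear inequalities. For $p\in\{1,\infty\}$, linear programming finds a point of $C\cap B$ or shows that there is none. For $p=2$, first find a point $x_1\in C$ by linear programming, and fail if there is none. Then compute the point $x_0$ of the closure of $C$ that is nearest to $x$. This is a rational convex quadratic program, which can be solved exactly in polynomial time \cite{ktk}. There are three cases.
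\begin{itemize}
\item If $\|x_0-x\|_2>\epsilon$, then $C\cap B$ is empty.
\item If $\|x_0-x\|_2=\epsilon$, then $x_0$ is the only candidate, and we test whether it lies in $C$.
\item If $\|x_0-x\|_2<\epsilon$, then $(1-\theta)x_0+\theta x_1\in C\cap B$ for a small rational $\theta>0$ of polynomial length.
\end{itemize}

It remains to represent the random variables. Let $m'=m(K-1)$ be the size of the ground set. Store each ceiling as the list of the terms in its minimum. The weighted draws and the tests $b\ge W_n$ then only compare uniform variables with numbers of the form $q(A_1)/(q(A_2)-q(A_3))$, where $A_1,A_2,A_3$ are subsets of the ground set. There are at most $8^{m'}$ such numbers. Draw the binary digits of each variable only when a comparison needs them. This simulates the algorithm exactly, and a given variable needs more than $g$ digits with probability at most $2\cdot8^{m'}2^{-g}$. A union bound shows that polynomially many digits per variable suffice, except with probability $\delta/2$. Theorem~\ref{thm:main} with failure probability $\delta/2$ now gives (a).

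(b) Let $\cS_1,\dots,\cS_J$ be the labeled lattices of the sample points. We minimize $\sum_jt_j$ over the polytope
\[
\bigl\{(q,t):\ q\in\Delta^m,\quad q(S)\le t_j\le1\ \text{ for all }j\in[J]\text{ and }S\in\cS_j\bigr\}.
\]
Its constraints have coefficients in $\{-1,0,1\}$. A linear function can be minimized exactly over such a polytope in polynomial time, with polynomially many calls to an exact separation oracle \cite[Theorem 6.4.9]{gls}.

To separate a point $(q,t)$, first check that $q\in\Delta^m$ and that $t_j\le1$ for all $j$. Then discard the members of weight zero, find a heaviest set in each $\cS_j$ by (a), and compare its weight with $t_j$. Discarding members does not increase $L$, because every maximal element of the restricted lattice is the restriction of a maximal element. Finally, run each instance of (a) with failure probability $\delta$ divided by a polynomial bound on the number of instances. \qed
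\end{proof}

\subsection{Proof of Theorem~\ref{thm:inexact}}\label{app:inexact}

\begin{proof}
Lemma~\ref{lem:escape} does not require the members of $\cK$ to be maximal. Compare a call to $\Escape$ that uses the inexact subroutine with the exact call on the same input and with the same random draws.

Every success comes with a witness, so the inexact outputs are among the exact ones. Now suppose that $Q_s+i\subseteq S$. The subroutine cannot fail at any index up to $s$, so the binary search ends with $s_i\ge s$. The two calls therefore have the same outputs with pools inside $S$. Consequently, the proof of Lemma~\ref{lem:population} still gives (i) for every $T\in\cS$, and (ii) for $T=S$.

The termination argument of Appendix~\ref{app:main} shows that no $M_n$ is contained in an earlier $M_j$. In particular $N\le2^m$. The optimality argument shows that the final $W_n$ is at least $q(S)$, except with probability $\delta/2$. The returned witness has error at least $W_n$.

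For the cost, apply Lemma~\ref{lem:population}(i) with $\lambda=\ln(2\cdot4^m/\delta)$ to all $n\le2^m$ and all $T\in\cS$. Except with probability $\delta/2$, every $T\in\cS$ is served by $O(\log(2N)(m+\log(1/\delta)))$ climbers of each $\cA_n$ with $n\le N$. Counting walks as in Appendix~\ref{app:main}, with $N$ in place of $L$, gives the stated number of calls. \qed
\end{proof}

\end{document}
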